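# Exactly Certified Neural Networks: from Lipschitz Training to Tight Counterexample Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network that controls a safety-critical system should meet its specification on every input. Can a Counter Example Guided Inductive Synthesis (CEGIS) loop be guaranteed to deliver one? For linear-arithmetic properties of one input-output pair, Zavatteri, Bresolin, and Navarin proved termination when training returns $\ell$-Lipschitz ReLU networks that fit the repaired counterexamples. Their theorem needs a bounded domain and certifies the properties only up to a tolerance $\varepsilon>0$. We remove both restrictions by adding a rounding phase. It produces an exactly certified ReLU network, possibly of a different architecture, that is close to the trained one on a prescribed box. For fixed properties, box, and accuracy, with $n$ inputs, our loop uses $O(\ell^{n(n+1)/2}\log\ell)$ counterexamples on bounded domains and, for $n\ge2$, $O(\ell^{n(n+1)/2+\lfloor n^2/4\rfloor})$ on unbounded ones. The trained networks need only be $\ell$-Lipschitz and satisfy the properties at the stored inputs. For these assumptions and this guarantee, both bounds are optimal in $\ell$ in the worst case. We also give a variant that assumes nothing about training and returns a certified network whenever one exists. Finally, we prove termination with tolerance $\varepsilon$ on bounded domains for properties of multiple pairs, a case left open in that work.

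## 1 Introduction and Related Work

When a neural network advises an aircraft or drives a robot, accuracy on a dataset is insufficient: some requirements must hold for all inputs. The CEGIS workflow (Solar-Lezama et al. 2006) pursues this goal by alternating training, counterexample search, and repair. As there are infinitely many inputs, the workflow need not stop.

Zavatteri et al. (2026, Theorem 5.1) give sufficient conditions for termination. Their properties are formulas of linear real arithmetic, possibly with disjunctions, on one input-output pair. They assume that the properties are realizable by a continuous function, that the domain is bounded, and that each trained network is $\ell$-Lipschitz with zero error on the repaired counterexamples. They conclude that the loop stops with a network satisfying the $\varepsilon$-relaxation of the properties. Their proof clears a small cube around each counterexample, so it depends on both the tolerance and the bounded domain.

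Related arguments based on margins and compactness appear in the synthesis of control certificates (Ravanbakhsh and Sankaranarayanan 2015; Masti et al. 2023), including on a finite grid (Preciado 2026). A margin is unavailable when the properties force an equality. Boetius et al. (2023) prove exact termination for linear models and single neurons, and give a non-terminating run on an unbounded domain. Sotoudeh and Thakur (2021) repair convex output constraints on polytopes by passing to the vertices of linear regions. Kresse et al. (2026) prove termination for controllers over a finite partition. Disjunctive constraints can also be enforced by dedicated layers (Stoian and Giunchiglia 2025; Chung and Kousik 2026), whereas we require a plain ReLU network.

The closest mathematical result is due to Rourke (2016): a continuous section of a piecewise linear map of compact polyhedra can be approximated by a piecewise linear section. Aschenbrenner and Thamrongthanyalak (2015) prove a semilinear selection theorem for convex values. The existence of a certified network for continuously realizable properties on a bounded domain is thus essentially Rourke's. Our problem is quantitative: we start from a network that is only approximately correct, at finitely many points of a possibly unbounded domain. Our gluing step adapts the complex dual to a union of balls (Edelsbrunner 1995) and the protecting balls of mesh generation (Cheng et al. 2010).

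*Table 1. Termination guarantees under $\ell$-Lipschitz training. The function $T$ is defined in (1).*

| Result | Pairs | Domain | Certification | Iterations |
|---|---|---|---|---|
| Zavatteri et al. (2026) | one | bounded | up to $\varepsilon$ | finite |
| Theorems 5.1 and 6.1 below | one | arbitrary | exact, after rounding | $\Theta(T(\ell))$ in the worst case |
| Theorem 7.1 below | up to $k$ | bounded | up to $\varepsilon$ | $O((1+\ell/\varepsilon)^{nk})$ |

### Contribution and Organization

- Section 2 fixes the setting and the results we use.
- Section 3 builds a finite test set such that every $\ell$-Lipschitz network passing it rounds to an exactly certified one.
- Section 4 places this construction in the CEGIS loop.
- Section 5 proves termination, first under Lipschitz training and then, for a guarded loop, under arbitrary training.
- Section 6 shows that the size, tolerance, and radius of the test set have optimal order in $\ell$.
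- Section 7 treats multiple pairs, for which exact certification can be impossible.
- Section 8 concludes.

## 2 Background

### 2.1 Networks and Properties

We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $B_R=[-R,R]^n$. Lipschitz constants refer to the maximum norm. A *network* $N$ is a feedforward ReLU network with rational weights, computing $f_N:\mathbb R^n\to\mathbb R^m$.

**Definition 2.1** (Zavatteri et al. 2026). A *property* is an implication $F_{pre}(x)\Rightarrow F_{post}(x,y)$ whose sides are built with $\wedge$ and $\vee$ from non-strict rational linear inequalities. Its *$\varepsilon$-relaxation* replaces each atom $a(x,y)\le0$ of the postcondition by $a(x,y)<\varepsilon$. A function *realizes* a finite set $\mathcal P$ of properties if it satisfies all of them at every input. A network is *certified* if it realizes $\mathcal P$, and *$\varepsilon$-certified* if it realizes the relaxations.

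We call $\mathcal P$ *bounded* if each precondition defines a bounded set, and we put

$$
T(\ell)=\begin{cases}\ell^{n(n+1)/2}\log\ell&\text{if $\mathcal P$ is bounded or } n=1,\\ \ell^{n(n+1)/2+\lfloor n^2/4\rfloor}&\text{otherwise.}\end{cases}\tag{1}
$$

### 2.2 Known Results

Besides Farkas' lemma, we use the following facts.

- *Hoffman's bound* (Hoffman 1952). For each rational matrix $A$ there is a computable $\kappa$ such that, if $Ay\le b$ is solvable and $Ay_0\le b+\tau\mathbf 1$ with $\tau\geq0$, then some solution lies within $\kappa\tau$ of $y_0$.
- *Representation* (Ovchinnikov 2002; Arora et al. 2018). A continuous piecewise affine function $\mathbb R^n\to\mathbb R$ is a maximum of minima of its affine pieces, with one minimum for each region cut out by the hyperplanes where two pieces agree. Hence a function with finitely many rational pieces is computed by a network, whose size is polynomial in their number for fixed $n$.
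- *Poincaré–Miranda theorem* (Kulpa 1997). A continuous map $w:\prod_{i=1}^n[\alpha_i,\beta_i]\to\mathbb R^n$ has a zero if, for all $i$, $w_i\le0$ on the face $x_i=\alpha_i$ and $w_i\ge0$ on the face $x_i=\beta_i$.
- *Semialgebraic sets* (Bochnak et al. 1998). The real field has effective quantifier elimination. A positive semialgebraic function of $\Lambda$ is at least $\Lambda^{-c}$ for some $c$ and all large $\Lambda$.

We also use the standard fact that a fan of pointed polyhedral cones can be triangulated without new rays.

### 2.3 Cells and Coordinates

To handle unbounded domains we use vectors $X=(x,t)\in\mathbb R^{n+1}$. An input $x$ is identified with $(x,1)$, and its *direction* is $(x,1)/|(x,1)|$. The atoms of the postconditions become linear forms

$$a_j(X,y)=b_jt+c_j\cdot x+d_j\cdot y .$$

Let $K\ge1$ be an integer bounding the sum of the absolute values of the coefficients of each atom. If $f$ is $\ell$-Lipschitz and $\ell\ge1$, then $x\mapsto a_j(x,f(x))$ is $K\ell$-Lipschitz. Let $\kappa\ge1$ be an integer Hoffman constant for every submatrix formed by rows $d_j$.

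**Definition 2.2.** A set $J$ of atoms is *feasible* at $X$ if some $y$, called a *witness*, has $a_j(X,y)\le0$ for all $j\in J$. It is *sufficient* at an input $x$ if setting the atoms of $J$ to true and the others to false satisfies every postcondition whose precondition holds at $x$.

By monotonicity, a witness at $x$ for a set that is sufficient at $x$ satisfies all properties at $x$.

For each $J$, consider the polytope of vectors $\lambda\ge0$ supported on $J$ with $\sum\lambda_j=1$ and $\sum\lambda_jd_j=0$. Each vertex $\lambda$ gives a form $h_\lambda(X)=\sum\lambda_ja_j(X,y)$ that does not depend on $y$. By Farkas' lemma, $J$ is feasible at $X$ exactly when all these forms are nonpositive at $X$.

Let $H$ consist of these forms for all $J$, the homogenized atoms of the preconditions, and $x_1,\dots,x_n,t$. A *cell* is a class of vectors on which each form of $H$ has a constant sign in $\{-,0,+\}$. Feasibility and sufficiency depend only on the cell.

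Triangulate the fan of closed cells without new rays, and keep the cones in $t\ge0$. Choose a rational *generator* on each ray, either *finite*, $e=(x_e,1)$, or *infinite*, $e=(x_e,0)$. Every $X$ with $t\ge0$ has a unique expression $X=\sum_e\xi_e(X)e$ with $\xi_e\ge0$ whose *support* spans a cone. The *coordinates* $\xi_e$ are continuous and positively homogeneous. A support has at most $n+1$ elements, and the finite coordinates of an input sum to $1$.

Let $\gamma\le1$ be the least nonzero value of $|h(e)|$ over $h\in H$ and all generators $e$.

**Lemma 2.3.** *Vectors with the same support lie in the same cell. If all nonzero coordinates of $X$ are at least $\mu>0$, and some $y$ has $a_j(X,y)<\gamma\mu$ for all $j\in J$, then $J$ is feasible at $X$.*

*Proof.* For $h\in H$, no two terms of $h(X)=\sum\xi_eh(e)$ have opposite signs. This gives the first claim, and shows that $h(X)>0$ implies $h(X)\ge\gamma\mu$. Each form $h_\lambda$ associated with $J$ has $h_\lambda(X)<\gamma\mu$, and hence $h_\lambda(X)\le0$. ∎

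## 3 From Epsilon-Certification to Exact Certification

Consider the properties $x=0\Rightarrow y\ge1$ and $0\le x\le1\Rightarrow x\le0\vee y\le0$. The network $1-\ell x$ is $(1/\ell)$-certified, yet no continuous function realizes them. So rounding needs a tolerance that is small in terms of $\ell$. This section shows that order $\ell^{-n}$ is enough.

### 3.1 Gluing

We first show how local choices of atoms combine into one network.

**Lemma 3.1.** *Let each input $x$ be assigned a set $I(x)$ that is sufficient at $x$. Suppose that each unit vector $X$ with $t\ge0$ has a neighborhood $O_X$ in the unit sphere such that*

$$J(X)=\bigcup\{I(x):\text{the direction of $x$ lies in }O_X\}$$

*is feasible at $X$. Then a certified network $N'$ exists.*

*Suppose also that $f=f_N$ is $\ell$-Lipschitz, $\ell\ge1$, $0<\tau\le1$, and $a_j(x,f(x))\le\tau$ for all $x\in B_{R+1}$ and $j\in I(x)$. Then we can ensure $\|f_{N'}-f\|\le3\kappa\tau$ on $B_R$.*

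*Proof.* For unit $X$ with $t<0$, let $O_X$ be the open lower hemisphere, so that $J(X)=\emptyset$. A *cap* is the intersection of the sphere with an open Euclidean ball centered on it. Shrink each $O_X$ to a cap with center $X$ and radius $4r_X$, where $r_X\le1$, on which every $h\in H$ with $h(X)\ne0$ keeps its sign. Shrinking preserves feasibility.

By compactness, finitely many caps with distinct centers $X_i$ and radii $r_i=r_{X_i}$ cover the sphere. Cells are relatively open rational cones. We can therefore move each $X_i$ within its cell, by less than $r_i$, to a unit vector $u_i$ with a rational positive multiple. If the moves are small enough, the $u_i$ are distinct and the caps of radii $r_i$ around them still cover the sphere. Define

$$Z=\{z\in\mathbb R^{n+1}:u_i\cdot z\le1-r_i^2/2\text{ for all }i\}.$$

This convex set has the origin in its interior and contains no unit vector. It is thus a polytope inside the unit ball. If $z\in Z$ makes the $i$-th inequality tight, then

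$$|z-u_i|^2\le2-2u_i\cdot z=r_i^2 .\tag{2}$$

The normal fan of $Z$ covers $\mathbb R^{n+1}$, and its rays are spanned by some of the $u_i$. Triangulate it without new rays. At a rational point of the ray of $u_i$ choose a rational witness for $J(X_i)$; one exists because $u_i$ and $X_i$ share a cell. Extend these values linearly over each cone to a continuous map $G$. Then $g(x)=G(x,1)$ is computed by a network $N'$.

Take an input $x$. It is a combination, with positive coefficients, of vectors $u_i$, $i\in A$, that span a cone. The corresponding facets of $Z$ share a point $z$. Choose $o\in A$ with $r_o$ smallest. By (2), for all $i\in A$,

$$|X_o-X_i|<2r_o+2r_i\le4r_i,\qquad\text{so}\qquad X_o\in O_{X_i}.$$

Hence, if $h\in H$ is nonzero at some $u_i$ with $i\in A$, it has the same sign at $X_o$ and at $u_o$. It follows that $x$ lies in the cell of $X_o$.

Since $t\in H$, the vector $X_o$ is the direction of an input $x'$. The set $I(x')$ is sufficient at $x$ and is contained in $J(X_i)$ for every $i\in A$. For $j\in I(x')$, the function $a_j(X,G(X))$ is linear on the cone and nonpositive at each $u_i$, so $a_j(x,g(x))\le0$. Thus $N'$ is certified.

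For the second claim, take all radii at most $r=c\tau/\ell$. Here $c>0$ depends only on $n,K,R$ and is so small that, for $x\in B_R$, each unit vector within $7r$ of the direction of $x$ is the direction of an input within $\tau/(2K\ell)$ of $x$. Whenever $u_i$ is the direction of an input $x^i$, choose $g(x^i)$ to be a rational witness nearest to $f(x^i)$.

Let $x\in B_R$, with $A$ and $z$ as above. By (2), the vectors $u_i$, $i\in A$, lie within $2r$ of each other, and therefore so does the direction of their positive combination $x$. So each $O_{X_i}$, $i\in A$, lies within $7r$ of that direction. The inputs with direction in $O_{X_i}$ therefore lie in $B_{R+1}$ and within $\tau/(K\ell)$ of $x^i$. This gives $a_j(x^i,f(x^i))\le2\tau$ for $j\in J(X_i)$, and Hoffman's bound gives $\|g(x^i)-f(x^i)\|\le2\kappa\tau$. Finally, $g(x)$ is a convex combination of the $g(x^i)$, and $\|f(x^i)-f(x)\|\le\tau$. ∎

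### 3.2 Probes

We will read $I(x)$ off the trained network near a point $p(x)$, the *probe* of $x$. The probe raises very small coordinates, so that Lemma 2.3 applies. It also lowers very large ones, so that only a bounded region is inspected. The thresholds depend on the rank of a coordinate, which we smooth to avoid jumps at ties.

Fix rationals $0<\delta\le1/(n+1)$, $\Lambda\ge4$, and $M\ge1$. Let $E$ be the piecewise affine interpolation of $E(i)=\Lambda^i$ at $i=1,\dots,n+1$. Let $\phi(r)=\min(1,\max(0,2r-1))$. For $e$ in the support of $X$, define the *rank*

$$\rho_e(X)=\sum_{e'}\phi\big(\xi_{e'}(X)/\xi_e(X)\big).$$

Ranks are invariant under positive scaling. List the support as $e_1,\dots,e_k$ by nonincreasing coordinate, breaking ties in a fixed order. The definition gives two facts.

- (R1) $i\le\rho_{e_i}(X)\le k$.
- (R2) Let $X'\to X$. If $e$ is in the support of $X$, then $\rho_e(X')\to\rho_e(X)$. For $X'$ close to $X$, every other element of the support of $X'$ has rank at least $k+1$.

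**Definition 3.2.** For an input $x$ with support of size $k$, put

$$D(x)=\max_e\ \min(\xi_e,\delta)\,E(\rho_e),\qquad\sigma(x)=D(x)/\Lambda^k,$$

where $e$ ranges over the support. For each such $e$, let $\xi'_e$ be the point nearest to $\xi_e$ in the interval

$$\Big[\min\Big(\frac\delta\Lambda,\frac{D(x)}{E(\rho_e)}\Big),\ \ M\max\Big(1,\frac{\Lambda^n}{E(\rho_e)}\Big)\Big].$$

Set $\xi'_e=0$ outside the support. The *probe* of $x$ is the input

$$p(x)=\frac{\sum_{e\text{ finite}}\xi'_ex_e}{\sum_{e\text{ finite}}\xi'_e}+\sum_{e\text{ infinite}}\xi'_ex_e .\tag{3}$$

Finite coordinates are never lowered, and no coordinate is raised by more than $\delta/\Lambda$. So the denominator in (3) lies in $[1,2]$, and (3) is a Lipschitz function of $\xi'$ with a constant depending only on $\mathcal P$. Below, $C_0\geq1$ is a large enough integer that depends only on $\mathcal P$.

**Lemma 3.3.** *Let $x$ have ordered support $e_1,\dots,e_k$, and let $e_{d+1}$ be its first finite generator. Then:*

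1. *$\delta\Lambda^{d-n}\le\sigma(x)\le\delta$;*
2. *$p(x)$ has the support of $x$, and its nonzero coordinates are at least $\sigma(x)/4$;*
3. *the coordinate of $p(x)$ at $e_i$ is at most $M\Lambda^{n-i}$ for $i\le d$, and at most $\sigma(x)\Lambda^{k-i}/\delta$ for $i\ge d+2$;*
4. *if no coordinate of $x$ exceeds $M$, then $\|p(x)-x\|\le C_0\delta/\Lambda$.*

*Proof.* (1) We have $\xi_{e_{d+1}}\ge1/(n+1)\ge\delta$. By (R1), $\delta\Lambda^{d+1}\le D\le\delta\Lambda^k$. Now use $k\le n+1$.

(2) It suffices to show $\xi'_e\ge\sigma/2$. By (R1), $\xi'_e\ge\min(\delta/\Lambda,\sigma)$, which settles the case $\sigma\le\delta/\Lambda$. Otherwise, let $e^*$ attain the maximum in $D$. Then $\xi_{e^*}\ge\sigma$ and $E(\rho_{e^*})\ge D/\delta>\Lambda^{k-1}$. Thus $\rho_{e^*}>k-1$, so each element of the support contributes a positive term to $\rho_{e^*}$. This means $\xi_e>\xi_{e^*}/2\ge\sigma/2$, and hence $\xi'_e\ge\min(\xi_e,M)\ge\sigma/2$.

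(3) The coordinates of $p(x)$ are at most the $\xi'_e$. For $i\le d$, use the upper endpoint of the interval and (R1). For $i\ge d+2$ we have $\xi_{e_i}\le1$, so $\delta\xi_{e_i}\le\min(\xi_{e_i},\delta)\le D/\Lambda^i$. The lower endpoint is also at most $D/\Lambda^i$. Hence $\xi'_{e_i}\le D/(\delta\Lambda^i)$.

(4) In this case $0\le\xi'_e-\xi_e\le\delta/\Lambda$ for all $e$. ∎

The next lemma says that nearby directions have probes that are close at the relevant scale, even at infinity.

**Lemma 3.4.** *For each unit vector $X$ with $t\ge0$ there are a number $\sigma_X\ge\delta\Lambda^{-n}$, a vector $Q_X$, an input $q_X$, and a neighborhood $O_X$ such that:*

1. *$Q_X$ has the support of $X$, and its nonzero coordinates are at least $\sigma_X/4$;*
2. *$\|(q_X,1)-Q_X\|\le C_0\sigma_X/M$;*
3. *each input $x$ with direction in $O_X$ has $\sigma(x)\le2\sigma_X$ and $\|p(x)-q_X\|\le C_0\sigma_X/\Lambda$.*

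*Proof.* Let $S$ be the support of $X$ and let $k=|S|$.

Suppose first that $X$ is the direction of an input $x^0$. Take $\sigma_X=\sigma(x^0)$, $q_X=p(x^0)$, and $Q_X=(q_X,1)$. By Lemma 3.3, only (3) remains. Let $x\to x^0$. The terms of $D(x)$ outside $S$ tend to zero, so $D(x)\to D(x^0)$ by (R2). The support of $x$ eventually contains $S$, and therefore eventually $\sigma(x)\le2\sigma_X$. For $e\in S$ we have $\xi'_e(x)\to\xi'_e(x^0)$. For $e\notin S$, (R2) eventually gives

$$\xi'_e(x)\le\max\big(\xi_e(x),D(x)/\Lambda^{k+1}\big)\le2\sigma_X/\Lambda .$$

The claim follows because the probe is Lipschitz in $\xi'$.

Suppose now that $t=0$, so $S$ consists of $k\le n$ infinite generators. Take

$$\sigma_X=M\Lambda^{n-k},\qquad Q_X=(q,0)=\sum_{e\in S}\frac{M\Lambda^n}{E(\rho_e(X))}\,e .$$

Claim (1) follows from (R1), and $\sigma(x)\le\delta\le\sigma_X$ for every input $x$. Let the direction of $x$ tend to $X$. For $e\in S$ we have $\xi_e(x)\to\infty$. So $\xi'_e(x)$ is eventually the upper endpoint of its interval, and by (R2) it converges to the coordinate of $Q_X$ at $e$.

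If $k<n$, take $q_X=q$. By (R2), every infinite generator $e\notin S$ eventually has $\xi'_e(x)\le M\Lambda^{n-k-1}=\sigma_X/\Lambda$. The finite part of the probe is bounded in terms of $\mathcal P$, and $\sigma_X/\Lambda\ge1$. This proves (3).

If $k=n$, the cone spanned by $S$ has full dimension in the boundary $t=0$. It is a facet of exactly one cone of our triangulation, whose remaining generator $e_0$ is finite. Eventually $x$ has support $S\cup\{e_0\}$, so $p(x)\to q+x_{e_0}$. Take this limit as $q_X$.

In both cases $\|(q_X,1)-Q_X\|\le C_0\le C_0\sigma_X/M$. ∎

### 3.3 Test Sets and Rounding

**Theorem 3.5.** *For every set $\mathcal P$ of properties and every integer $R\ge1$ there is a computable integer $C$ with the following property. For each integer $\ell\ge2$ and rational $0<\eta\le1$, put $\varepsilon=\eta/(C\ell^n)$. There is a set $V\subseteq\mathbb Q^n\cap B_{C\ell^{n-1}}$ with*

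$$|V|\le C\eta^{-n}T(\ell)$$

*such that, for every $\ell$-Lipschitz network $N$ satisfying the $\varepsilon$-relaxation of $\mathcal P$ on $V$, some certified network $N'$ has $\|f_{N'}-f_N\|\le\eta$ on $B_R$.*

*Proof.* Set

$$\delta=\frac\eta{3\kappa(n+1)},\qquad\Lambda=\frac{48KC_0\ell}\gamma .$$

Let $M\ge16KC_0/\gamma$ bound all coordinates of the inputs in $B_{R+1}$. Take $C$ large enough that $\varepsilon\le\gamma\delta\Lambda^{-n}/8$.

*The test set.* Given $x$, use the notation of Lemma 3.3 and choose $s\in\{\delta,\delta/2,\delta/4,\dots\}$ with $s\le\sigma(x)<2s$. Round each coordinate of $p(x)$, except that of $e_{d+1}$, down to a multiple of $s/\Lambda$. Then increase the coordinate of $e_{d+1}$ so that the finite coordinates sum to $1$. Call the resulting input $v(x)$. Since $\sigma(x)/4\ge s/\Lambda$, it has the support of $x$. Moreover,

$$\|v(x)-p(x)\|\le C_0\sigma(x)/\Lambda .\tag{4}$$

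Let $V$ be the set of all $v(x)$ such that some precondition holds at $x$. By Lemma 3.3, their coordinates are at most $M\Lambda^{n-1}$, so $V\subseteq B_{C\ell^{n-1}}$ for large $C$.

*Its size.* The number of ordered supports depends only on $\mathcal P$. Fix one, and fix $s$. By Lemma 3.3(3), the number of possible points $v(x)$ is at most

$$\prod_{i=1}^d\frac{M\Lambda^{n-i+1}}s\ \prod_{i=d+2}^k\frac{2\Lambda^{k-i+1}}\delta\ \le\ (2M)^n\,s^{-d}\,\delta^{d-n}\,\Lambda^{n(n+1)/2}.$$

Indeed, the exponents of $\Lambda$ are $n,\dots,n-d+1$ and $k-d-1,\dots,1$, where $k-d-1\le n-d$.

By Lemma 3.3(1), $s>\delta\Lambda^{d-n}/2$. For $d=0$ there are $O(\log\Lambda)$ values of $s$, which gives $O(\delta^{-n}\Lambda^{n(n+1)/2}\log\Lambda)$ points. For $d\ge1$ the sum over $s$ is geometric and gives $O(\delta^{-n}\Lambda^{n(n+1)/2+d(n-d)})$ points. Here $d(n-d)\le\lfloor n^2/4\rfloor$.

If a support contains an infinite generator, the inputs with that support form an unbounded subset of one cell. So only $d=0$ occurs when $\mathcal P$ is bounded. This proves the bound on $|V|$.

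*Rounding.* Write $f=f_N$. If some precondition holds at $x$, let

$$I(x)=\{j:a_j(v(x),f(v(x)))<\varepsilon\},$$

and otherwise let $I(x)=\emptyset$. The network passes the test at $v(x)$, which lies in the cell of $x$. Hence $I(x)$ is sufficient at $x$.

Let $X$ be as in Lemma 3.4, let $x$ have direction in $O_X$, and let $j\in I(x)$. By that lemma and (4), $\|v(x)-q_X\|\le3C_0\sigma_X/\Lambda$. Therefore

$$a_j(Q_X,f(q_X))<\varepsilon+\frac{3KC_0\ell\sigma_X}\Lambda+\frac{KC_0\sigma_X}M\le\Big(\frac18+\frac1{16}+\frac1{16}\Big)\gamma\sigma_X=\frac{\gamma\sigma_X}4 .$$

The vector $f(q_X)$ does not depend on $x$ or $j$. By Lemma 2.3, the whole union $J(X)$ is feasible at $Q_X$, and so at $X$.

Finally, let $x\in B_{R+1}$ and $j\in I(x)$. Lemma 3.3 and (4) give $\|v(x)-x\|\le2C_0\delta/\Lambda$, so

$$a_j(x,f(x))\le\varepsilon+2KC_0\ell\delta/\Lambda\le\delta .$$

Lemma 3.1 with $\tau=\delta$ yields a certified network within $3\kappa\delta\le\eta$ of $f$ on $B_R$. ∎

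### Computational Complexity

**Proposition 3.6.** *The set $V$ and the network $N'$ are computable. For fixed $\mathcal P$, $R$, and $\eta$, the number of neurons of $N'$ can be taken polynomial in $\ell$.*

*Proof.* A radius $r_X$ must satisfy Lemma 3.4(3) and the sign condition on the cap of radius $4r_X$, and the upper bound from Lemma 3.1. These are first-order conditions over the reals in $X$, $r_X$, and $\Lambda$, and they do not involve $N$. For given $\Lambda$, the map $v$ is semialgebraic with finite range. Quantifier elimination therefore finds $V$, a finite cover, and the points of $V$ that contribute to each $J(X_i)$. Given the values of $N$ on $V$, each witness is found by one linear program.

Let $r(X,\Lambda)$ be the largest admissible radius. Let $\theta(\Lambda)$ be the supremum of those $\theta$ for which the caps of radius $r(X,\Lambda)/2$ with $r(X,\Lambda)\ge\theta$ cover the sphere. It is positive by compactness and semialgebraic, so $\theta(\Lambda)\ge\Lambda^{-c}$ for large $\Lambda$.

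Take a $\theta(\Lambda)/4$-net of the sphere. For each net point choose one such cap containing it, with $r(X,\Lambda)\ge\theta(\Lambda)/2$. The doubled caps cover the sphere, and there are $O(\Lambda^{cn})$ of them. So $g$ has polynomially many pieces, and the representation result applies. ∎

## 4 Counter Example Guided Inductive Synthesis with Rounding

Algorithm 1 keeps the training and repair phases of Zavatteri et al. (2026). Their repair keeps the input of a counterexample and replaces its output by a nearest one satisfying all properties. This is a mixed-integer quadratic program (MIQP), which is solvable when $\mathcal P$ is realizable.

**Algorithm 1** (Exact synthesis).

*Input:* properties $\mathcal P$, a dataset, and parameters $R,\ell,\eta$ as in Theorem 3.5.

1. Compute $V$ and $\varepsilon$, and set $\mathcal S\leftarrow\emptyset$.
2. Train a network $N$ on the dataset.
3. If $N$ violates the $\varepsilon$-relaxation of $\mathcal P$ at some $v\in V$, add $v$ to $\mathcal S$, add the repair of $(v,f_N(v))$ to the dataset, and go to step 2.
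4. Otherwise, return the rounded network $N'$.

If $B_R$ contains the original data, rounding changes each prediction on that data by at most $\eta$.

Simply setting $\varepsilon=0$ in the original loop would not work. For the property $0\le x\le1\Rightarrow y\le0$, training could forever return a small positive $1$-Lipschitz bump that vanishes at the stored inputs.

## 5 Termination

We keep two assumptions on training. The first is weaker than zero error on the repaired counterexamples: any correct output is acceptable at a stored input, as in the formulation of Boetius et al. (2023). The second is the uniform Lipschitz bound. The domain is unrestricted.

**Theorem 5.1.** *Let $\mathcal P$ be a realizable set of properties. Suppose that at each iteration of Algorithm 1:*

1. *$N$ satisfies $\mathcal P$, or merely its $\varepsilon$-relaxation, at each input in $\mathcal S$;*
2. *$f_N$ is $\ell$-Lipschitz.*

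*Then the algorithm stops after at most $C\eta^{-n}T(\ell)$ counterexamples, where $C$ depends only on $\mathcal P$ and $R$. The returned network satisfies $\mathcal P$ exactly on all of $\mathbb R^n$, and it is within $\eta$ of the last trained network on $B_R$.*

*Proof.* By the first assumption, each counterexample lies in $V\setminus\mathcal S$. So there are at most $|V|$ of them. The last network passes every test and is $\ell$-Lipschitz, so Theorem 3.5 applies. ∎

The original loop can also be kept intact, with any verifier.

**Corollary 5.2.** *Let $\mathcal P$ be realizable. Restrict its preconditions to $B_{C\ell^{n-1}}$ and run the loop of Zavatteri et al. (2026) with $\varepsilon=\eta/(C\ell^n)$. If every trained network is $\ell$-Lipschitz with zero error on the repaired counterexamples, then the loop stops. Its output rounds to a network certified for the unrestricted set $\mathcal P$, with error at most $\eta$ on $B_R$.*

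*Proof.* The loop stops by the packing argument of Theorem 7.1(1) below. Its output is $\varepsilon$-certified on a box containing $V$, so Theorem 3.5 applies. ∎

### Arbitrary Training

The loop can enforce both assumptions itself. The *guarded loop* starts with an integer Lipschitz bound $\ell=\ell_0\ge2$ for the first trained network, and modifies Algorithm 1 in two ways.

*Repair.* One MIQP chooses labels $y_v$, for all $v\in\mathcal S$, nearest to the current outputs. The labels must satisfy $\mathcal P$ and $\|y_v-y_{v'}\|\le\ell\|v-v'\|$. While this is infeasible, $\ell$ is doubled, and $V$ and $\varepsilon$ are recomputed.

*Clamping.* Let $f_0$ be the function of the latest trained network that is $\ell$-Lipschitz. The candidate is $\min(f^+,\max(f^-,f_0))$, coordinate by coordinate, where

$$f^+_i(x)=\min_{v\in\mathcal S}\big(y_{v,i}+\ell\|x-v\|\big),\qquad f^-_i(x)=\max_{v\in\mathcal S}\big(y_{v,i}-\ell\|x-v\|\big)$$

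are the classical Lipschitz envelopes (McShane 1934). When $\mathcal S$ is empty, the candidate is $f_0$. Testing and rounding are applied to the candidate.

**Theorem 5.3.** *For any set $\mathcal P$ of properties and any training algorithm, the following are equivalent:*

- *(a) the guarded loop stops and returns a certified network;*
- *(b) a certified network exists;*
- *(c) $\mathcal P$ is realizable by a Lipschitz function.*

*If $\mathcal P$ is bounded, they are also equivalent to realizability by a continuous function. If an $\ell_*$-Lipschitz realization exists, with $\ell_*\ge\ell_0$, the loop uses $O(\eta^{-n}T(\ell_*))$ counterexamples.*

*Proof.* Clearly (a) implies (b), and (b) implies (c). Assume (c), with constant $\ell_*\ge\ell_0$. The values of the realization are feasible labels whenever $\ell\ge\ell_*$, so $\ell$ never exceeds $2\ell_*$. Each candidate is an $\ell$-Lipschitz network, and it fits the labels because $f^-(v)=f^+(v)=y_v$. As in Theorem 5.1, each value of $\ell$ accounts for at most $C\eta^{-n}T(\ell)$ counterexamples. Since $T(2\ell)\ge2T(\ell)$, the total is $O(\eta^{-n}T(\ell_*))$. Theorem 3.5 then gives (a).

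Now let $f$ be a continuous realization, and let a closed box contain all preconditions. Put $I(x)=\{j:a_j(x,f(x))\le0\}$ in the box and $I(x)=\emptyset$ outside. Then $I(x)$ is sufficient and feasible at $x$, and $I(x')\subseteq I(x)$ for all $x'$ near $x$. Near a direction with $t=0$, all these sets are empty. Lemma 3.1 gives (b). ∎

The last equivalence needs boundedness. The properties $x_2=0\Rightarrow y=0$ and $x_2=1\Rightarrow y=x_1$ are realized by $x_1x_2$, but by no Lipschitz function.

## 6 Optimality

One might expect a grid with $O(\ell^n)$ points to suffice on a bounded domain. We show that it does not, and that all three parameters of Theorem 3.5 have the right order in $\ell$. Call a network *far* if its output at the origin is at distance at least $1$ from that of every certified network.

**Theorem 6.1.** *For each $n\ge1$ there are a bounded set and an unbounded set of properties, both realized by a constant network, and a constant $c>0$, such that for every integer $\ell\ge5$:*

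1. *for either set, and for any set $V$ of fewer than $cT(\ell)$ inputs, some far $\ell$-Lipschitz network satisfies the properties exactly on $V$;*
2. *for the bounded set, some far $\ell$-Lipschitz network is $2(\ell-1)^{-n}$-certified;*
3. *for the unbounded set, some far $\ell$-Lipschitz network satisfies the properties exactly on $B_{(\ell-1)^{n-1}/4}$.*

*Proof.* The outputs are $z$ and $w_i,y_i,b_i$ for $1\le i\le n$. We use the constants $b_0=1$ and $x_{n+1}=1$. For the unbounded set, impose the following on the orthant $x\ge0$:

$$
\begin{aligned}
(A_i)\quad&x_i\le b_{i-1}\ \vee\ (y_i\le0\wedge w_i\ge0),\\
(B_i)\quad&x_i=0\ \Rightarrow\ b_i\le y_i\wedge(w_i\le-1\vee w_i\le-x_{i+1}),\\
(C)\quad&\textstyle\bigvee_i(w_i\ge x_1\vee-w_i\ge x_1),\\
(D)\quad&z\le0 .
\end{aligned}
$$

For the bounded set, use the domain $[0,1]^n$ and replace $(A_i)$ by $x_i=1\Rightarrow w_i\ge0$. In both sets, add the disjunct $z\ge1$ to every postcondition. A constant network with $z=1$ is then certified.

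*Every certified network has $z(0)\ge1$.* Suppose not. The domain is connected, so $z\le0$ throughout it, and the properties hold without the added disjunct. Let $L\ge1$ be a Lipschitz constant of the network.

We first find $\beta_1,\dots,\beta_n\ge1$ such that $w_i\ge0$ on the face $x_i=\beta_i$ of $\prod_j[0,\beta_j]$. In the bounded case take $\beta_i=1$. In the unbounded case we claim that $b_i\le L^i$ wherever $x_1=\dots=x_i=0$. This holds for $i=0$. If it holds for $i-1$, then $(A_i)$ gives $y_i\le0$ wherever $x_1=\dots=x_{i-1}=0$ and $x_i>L^{i-1}$. Decreasing $x_i$ to $0$ gives $y_i\le L^i$, and $(B_i)$ completes the induction. Consequently,

$$b_{i-1}(x)\le L^{i-1}+L\max(0,x_1,\dots,x_{i-1}).$$

By $(A_i)$, it suffices to put $\beta_0=0$ and choose successively $\beta_i>L^{i-1}+L\beta_{i-1}$.

Next put $\alpha_{n+1}=1$ and choose $\alpha_n,\dots,\alpha_1\in(0,1)$ in this order. On the part of the box where $x_i=0$ and $x_{i+1}\ge\alpha_{i+1}$, property $(B_i)$ gives $w_i\le-\alpha_{i+1}$. By uniform continuity, for small $\alpha_i>0$ we have $w_i<0$ where $x_i=\alpha_i$ and $x_{i+1}\ge\alpha_{i+1}$. The Poincaré–Miranda theorem gives a zero of $w$ in $\prod_i[\alpha_i,\beta_i]$. There $x_1>0$, contradicting $(C)$.

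*A family of far networks.* Put $\lambda=\ell-1\ge4$, $\chi(r)=\min(1,r)$, and $\zeta_{n+1}=1$. Call $\zeta\in\mathbb R^n$ *admissible* if, for all $i$,

$$\frac{\chi(\zeta_{i+1})}\lambda\le\zeta_i\le\begin{cases}1/2&\text{in the bounded case,}\\\lambda^{i-1}/2&\text{in the unbounded case.}\end{cases}$$

Define $f_\zeta$ by

$$z=0,\qquad b_i=\lambda^i,\qquad y_i=\lambda^i-\lambda x_i,\qquad w_i=\lambda(x_i-\zeta_i)-\chi(x_{i+1})+\chi(\zeta_{i+1}).$$

For rational admissible $\zeta$, this is a far $\ell$-Lipschitz network.

It satisfies $(D)$. At $x_i=0$ we have $b_i=y_i$ and $w_i\le-\chi(x_{i+1})$, so $(B_i)$ holds. In the unbounded case, $x_i>\lambda^{i-1}$ gives $y_i<0$ and $w_i\ge\lambda^i/2-1\ge0$, so $(A_i)$ holds. In the bounded case, $x_i=1$ gives $w_i\ge\lambda/2-1\ge0$.

Only $(C)$ can fail. Since $\|w\|\ge(\lambda-1)\|x-\zeta\|$, a failure at $x$ implies

$$\|x-\zeta\|<\frac{x_1}{\lambda-1},\qquad\text{and hence}\qquad0<x_1\le\tfrac32\zeta_1 .\tag{5}$$

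For claim (2), take $\zeta_i=\lambda^{i-n-1}$. Failures then have $x_1<2\lambda^{-n}$, where the relaxation of $(C)$ holds. For claim (3), take $\zeta_i=\lambda^{i-1}/2$. Failures then lie at distance less than $1/4$ from $\zeta$, so they have $x_n>\lambda^{n-1}/4$.

*Counting.* Give the parameters the measure $(\lambda/\zeta_1)^n\,d\zeta$. By (5), the $\zeta$ for which $f_\zeta$ fails at a given input $x$ lie in a closed cube of measure at most

$$\Big(\frac{3\lambda}{2x_1}\Big)^n\Big(\frac{2x_1}{\lambda-1}\Big)^n\le4^n .$$

Let $0\le d<n$, $k=n-d$, and $1/\lambda\le s\le1/4$. Put $s_i=s(2/\lambda)^{k-i}$ and consider the open box

$$s_i<\zeta_i<2s_i\quad(i\le k),\qquad\lambda^{i-1}/4<\zeta_i<\lambda^{i-1}/2\quad(i>k).$$

Its points are admissible in the unbounded case, and also in the bounded case when $d=0$. Up to a factor depending only on $n$, its measure is

$$\Big(\frac\lambda{s_1}\Big)^n\prod_{i\le k}s_i\prod_{i>k}\lambda^{i-1}\ \asymp\ s^{-d}\lambda^{nk-k(k-1)+n(n-1)/2}=(s\lambda)^{-d}\lambda^{n(n+1)/2+d(n-d)} .$$

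With $d=0$, the values $s=2^j/\lambda\le1/4$, $j\ge0$, give $\Omega(\log\lambda)$ disjoint boxes, each of measure $\Omega(\lambda^{n(n+1)/2})$. In the unbounded case, $d=\lfloor n/2\rfloor$ and $s=1/\lambda$ give a box of measure $\Omega(\lambda^{n(n+1)/2+\lfloor n^2/4\rfloor})$.

In either case we have an open set of admissible parameters of measure $\Omega(T(\ell))$. For small $c$, removing fewer than $cT(\ell)$ closed cubes of measure at most $4^n$ leaves a nonempty open set. Any rational $\zeta$ in it proves claim (1). ∎

Claim (1) also covers adaptive choices of counterexamples. As long as fewer than $cT(\ell)$ inputs are stored, training may obey both assumptions of Theorem 5.1 and still return a far network. So, for $\eta<1$, no counterexample search and no rounding method can reach the conclusion of that theorem with fewer counterexamples. This argument lets training choose any correct outputs at the stored inputs. We do not claim the same lower bound when it must reproduce fixed labels.

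## 7 Properties on Multiple Input-Output Pairs

A property over $k$ pairs has a precondition on $k$ inputs and a postcondition on those inputs and their outputs. Algorithm 2 of Zavatteri et al. (2026) relabels all stored inputs at each repair, so that every tuple of them, with repetitions, satisfies the properties. Its termination was left open because labels do not persist.

The inputs do persist, however, and this suffices to run the packing argument on tuples. We define $K$ as before, over the atoms of all postconditions.

**Theorem 7.1.** *Let $\{P_1,\dots,P_h\}$ be a realizable set of properties over $k_1,\dots,k_h$ pairs, whose preconditions confine every input to a cube of side $\Delta$. Let $\varepsilon>0$ be rational.*

1. *Suppose that each trained network is $\ell$-Lipschitz, $\ell\ge1$, with zero error on the current repaired counterexamples. Then the loop of Zavatteri et al. returns an $\varepsilon$-certified network after at most $\sum_i(1+K\ell\Delta/\varepsilon)^{nk_i}$ repair phases. This holds for their Algorithm 2, and for their Algorithm 1 when all $k_i=1$.*
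2. *Suppose instead that the properties are realizable by a continuous function. Relax the postcondition atoms in the repair of their Algorithm 2 to $a_j\le\varepsilon/2$, and add the Lipschitz constraints, doubling, and clamping of Section 5. Then the loop returns an $\varepsilon$-certified network for every training algorithm.*

*Proof.* (1) Select one counterexample tuple of inputs from each repair phase. Let $\mathbf x$ be an earlier and $\mathbf x'$ a later selected tuple for the same $P_i$, and let $f$ be the network that fails at $\mathbf x'$.

The tuple $\mathbf x$ satisfies the precondition, and its inputs are still stored. Their current labels therefore satisfy the postcondition, and $f$ fits those labels. If $\|\mathbf x-\mathbf x'\|<\varepsilon/(K\ell)$, each atom that is nonpositive for $f$ at $\mathbf x$ is below $\varepsilon$ at $\mathbf x'$. By monotonicity the relaxed postcondition holds at $\mathbf x'$, a contradiction.

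Divide each side of the $nk_i$-dimensional cube into $\lfloor K\ell\Delta/\varepsilon\rfloor+1$ equal parts. Each small cube contains at most one selected tuple for $P_i$, which proves the bound.

(2) Approximate the continuous realization on the cube, within $\varepsilon/(2K)$, by an $\ell_*$-Lipschitz function with $\ell_*\ge\ell_0$. Its values make the repair feasible whenever $\ell\ge\ell_*$. So every candidate is $2\ell_*$-Lipschitz and fits the labels. The argument in (1) applies with separation $\varepsilon/(4K\ell_*)$. ∎

Neither improvement of Theorem 5.1 extends to two pairs.

*The tolerance is necessary.* The properties $x=1\Rightarrow y=1$ and $0\le x\le1\wedge x=2x'\Rightarrow y=4y'$ are realized by $x^2$, which is Lipschitz on $[0,1]$. They force $f(2^{-j})=4^{-j}$ for all $j\geq0$. No network does this, since every network is affine on some interval $[0,a]$ with $a>0$.

*Boundedness is necessary.* With two outputs, require $\|y\|\le1$ everywhere and $x'=x+1\Rightarrow\|y-y'\|\ge1$. The Lipschitz function $(\cos\pi x,\sin\pi x)$ realizes both. An $\varepsilon$-certified network would be bounded, and hence constant for large $x$. So none exists for $\varepsilon\le1$.

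## 8 Conclusions and Future Work

For properties of one pair, Lipschitz training that satisfies the properties at the stored inputs, followed by rounding, yields exact certification on arbitrary domains. The worst-case number of counterexamples has order $T(\ell)$, and the required tolerance and search radius have orders $\ell^{-n}$ and $\ell^{n-1}$. For multiple pairs the original loop terminates under its original assumptions, and both the tolerance and the bounded domain are needed in general.

Our results are theoretical, and the constants depend on the properties and may be large. Three questions remain.

**Architecture.** Rounding builds a new network. When can the trained architecture be kept?

**Fixed labels.** Can an adaptive search use fewer than $T(\ell)$ counterexamples, in order of magnitude, when training must reproduce labels that never change?

**Multiple pairs.** Which classes of such properties admit exact rounding?
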